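# ON THE NUMERICAL RANK OF ATTENTION: A PRECISION PERSPECTIVE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A randomly initialized hardmax attention matrix on $n$ orthonormal tokens has expected rank at most about $0.63n$. Its softmax counterpart is invertible at every positive temperature. Experiments measure something in between: the number of singular values above a tolerance $\epsilon$. We determine this numerical rank at low temperature. When temperature and tolerance are both small, they act through a single parameter $s=T\sqrt{2\log n/d_h}\,\log(1/\epsilon)$, and we find the limiting rank in closed form. For wide heads, the missing fraction starts at $1/e$ and decays like $2s^2e^{-2s}$. Under a causal mask it starts at $1/2$ and decays only like $1/s$. We also treat every fixed reduced temperature $\alpha=T\sqrt{2\log n/d_h}<1$. There the missing fraction is asymptotic to an explicit constant times $\epsilon^{2\alpha/(1+\alpha)}$ without a mask, and to $1/(\alpha\log(1/\epsilon))$ with one.

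## 1 INTRODUCTION

The rank of an attention matrix limits how many independent mixtures of tokens a head can produce, and it is a common measure of Transformer capacity (Bhojanapalli et al., 2020; Dong et al., 2021). The study *On the Limitation and Redundancy of Transformers* (Anonymous) reports a *low-rank barrier*: at initialization, the rank levels off near $0.63n$. It proves the bound $(1-e^{-1})n+O(1)$ for the expected rank of hardmax attention. Its experiments count the singular values of softmax attention above $10^{-8}$, and show little dependence on the temperature.

These are different quantities. Softmax attention has exact rank $n$, so the missing $0.37n$ singular values are present but small. We therefore ask: **how small are they, and how much precision is needed to recover them?**

For wide heads without a mask, the answer is one equation. The fraction $z$ of singular values below $\epsilon$ asymptotically solves

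$$z=z^{\theta}-\theta\log z-1,\qquad \theta=\epsilon^{\,T\sqrt{2\log n/d_h}}. \tag{1}$$

The barrier $z=1/e$ is the endpoint $\theta=1$.

The closest earlier result is due to Bordenave et al. (2017), who describe the singular values of heavy-tailed Markov matrices implicitly, through a random tree. To our knowledge, neither the law of the small singular values on a logarithmic scale nor their exponent at zero has been determined, for that model or for attention. We contribute the following.

1. We give the limiting numerical rank in closed form as temperature and tolerance vanish together, with and without a causal mask, including its dependence on the head dimension (Theorem 1).
2. At every fixed temperature below the freezing point, we find the exact leading asymptotics of the missing rank as $\epsilon\to0$ (Theorem 2).

Section 2 sets up the model, Section 3 illustrates the formulas, and Section 4 states the results. Related work and all proofs are in the appendix.

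**Notations** We write $\mathrm{rank}(\mathbf A,\epsilon)$ for the number of singular values of $\mathbf A$ that are at least $\epsilon$. The relation $f\sim g$ means $f/g\to1$. Logarithms are natural, and $C$ denotes a constant that may change between lines.

## 2 PROBLEM FORMULATION

We use the probabilistic model of Anonymous, at positive temperature.

(i) The input satisfies $\mathbf X\mathbf X^\top=\mathbf I_n$, and $\mathbf W_q,\mathbf W_k$ have independent $\mathcal N(0,1)$ entries. Thus the queries $\mathbf q_i$ and keys $\mathbf k_j$ are independent $\mathcal N(\mathbf 0,\mathbf I_{d_h})$ vectors.

(ii) Row $i$ of the attention matrix $\mathbf A$ is the softmax of $\mathbf q_i^\top\mathbf k_j/T$ over the admissible $j$. All $j$ are admissible in the *bidirectional* case. Only $j\le i$ are admissible in the *causal* case.

(iii) The *reduced temperature* is $\alpha:=T\sqrt{2\log n/d_h}$. For $\alpha<1$, a few entries carry most of each row, as in the frozen phase of the random energy model (Derrida, 1981).

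(iv) We let $n\to\infty$ with
$$2(\log n)^2/d_h\to\sigma^2\in[0,\infty).$$
We call the heads *wide* when $\sigma=0$.

## 3 BASIC PHENOMENA

Table 1 evaluates the formulas of Theorem 1. The entries are limiting values, not simulations.

Table 1: Limiting Rank / Seq Len for wide heads.

| $s=\alpha\log(1/\epsilon)$ | 0 | 1 | 2 | 3 |
|---|---|---|---|---|
| Bidirectional | 0.63 | 0.83 | 0.94 | 0.98 |
| Causal | 0.50 | 0.64 | 0.73 | 0.79 |

**Observations**

- Doubling the temperature has the same effect as doubling the number of digits of precision.
- All settings with $s\ll1$ give nearly the same rank. A temperature ablation within that range will therefore look flat.
- The bidirectional deficiency disappears quickly as $s$ grows, while the causal deficiency persists.

## 4 THEORETICAL ANALYSIS

### 4.1 Preliminaries

Longer keys attract more queries. In the limit, the relative attraction of a key is
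$$h=\exp(\sigma Z-\sigma^2/2),\qquad Z\sim\mathcal N(0,1).$$
Let $\Lambda(c):=\mathbb Ee^{-ch}$, which equals $e^{-c}$ for wide heads. For $s\ge0$, put $\theta=e^{-s}$ and
$$f_s(c):=\theta c+\Lambda(\theta c)-\Lambda(c). \tag{2}$$
Since $\mathbb Eh=1$, we have $f_s'(c)=\theta(1-\mathbb E[he^{-\theta ch}])+\mathbb E[he^{-ch}]>0$. Hence $f_s$ increases from $0$ to $\infty$.

### 4.2 Main Results

**Theorem 1.** *Suppose that $\epsilon\to0$ and $\alpha\log(1/\epsilon)\to s\in[0,\infty)$, at any rates relative to $n$. Then $\mathrm{rank}(\mathbf A,\epsilon)/n\to1-z(s)$ in probability, where $z(s)$ is as follows.*

*(i) In the bidirectional case, $z(s)=\Lambda(c)$, where $c$ is the unique solution of $f_s(c)=1$.*

*(ii) In the causal case,*
$$z(s)=\frac{\int_0^\infty\Lambda(c)p_s(c)\,dc}{\int_0^\infty p_s(c)\,dc},\qquad p_s(c):=\exp\Big(-\int_0^c\frac{f_s(t)}{t}\,dt\Big). \tag{3}$$

For $\sigma=0$, part (i) is equation (1).

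**Corollary 1.** *In the bidirectional case with $\sigma=0$, we have $z(0)=1/e$, $z(s)<1/e$ for all $s>0$, and $z(s)\sim2s^2e^{-2s}$ as $s\to\infty$. In the causal case, $z(s)\sim1/s$ for every $\sigma$, and $z(0)=1/2$ when $\sigma=0$.*

The hypotheses of Theorem 1 force $\alpha\to0$. The next result covers the rest of the frozen phase.

**Theorem 2.** *Fix $\alpha\in(0,1)$. The empirical singular value distribution of $\mathbf A$ converges weakly in probability to a deterministic law $\nu$, which satisfies the following as $\epsilon\to0$.*

*(i) In the bidirectional case, with $\rho=\alpha/(1+\alpha)$,*
$$\nu([0,\epsilon])\sim\frac{\sin\pi\rho}{\pi\rho}\,C_\alpha\,e^{2\sigma^2/\alpha}\,\epsilon^{2\alpha/(1+\alpha)}, \tag{4}$$
*where*
$$C_\alpha^{1+\alpha}=2^{\alpha-1}\,\Gamma(1-\alpha)\,\Gamma(1+2/\alpha)^\alpha\,\frac{\Gamma(1+\alpha/2)^2}{\Gamma(1-\alpha/2)^2}.$$

*(ii) In the causal case,*
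$$\nu([0,\epsilon])\sim\frac1{\alpha\log(1/\epsilon)}. \tag{5}$$

**Remark 1.** As $\alpha\uparrow1$, the exponent in (4) tends to $1$, the exponent of a square Gaussian matrix. It is strictly smaller throughout the frozen phase.

**Remark 2.** Inputs with $\mathbf X\mathbf X^\top=r\mathbf I_n$ are covered by replacing $T$ with $T/r$. Unnormalized tokens therefore lower the effective temperature. In the basic synthetic experiment of Anonymous, the squared token norms are close to $384$.

### 4.3 Discussions

**An auction for the keys** The proof of Theorem 1 has a simple interpretation. Queries bid for keys, and each key's price lies between $0$ and $s$. At $s=0$ all keys are free, so each query takes its favorite, as in hardmax. For $s>0$, prices move some queries to keys that would otherwise go unused. For wide heads, the equation $f_s(c)=1$ reads
$$\mathbb P\{\mathrm{Poisson}(c)=0\}=\mathbb E(\mathrm{Poisson}(\theta c)-1)_+.$$
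It balances the keys unwanted at price $0$ against the excess demand at price $s$.

**The cost of precision** Suppose we want all but a fraction $\delta$ of the rank. By Theorem 2, the number of digits required is of order $\log(1/\delta)$ for a bidirectional head and of order $1/\delta$ for a causal head.

**Scope** The results concern one head at initialization, with orthonormal inputs and $d_h$ at least of order $\log^2n$. We do not treat $\alpha\ge1$, which includes $T=\sqrt{d_h}$ with unit-norm inputs. We give no convergence rates in $n$.

## 5 CONCLUSION

The value $0.63$ is one endpoint of an explicit curve relating rank, temperature and precision. Without a mask, the missing rank decays like a power of the tolerance. With a causal mask it decays only logarithmically. Correlated inputs and trained weights are natural next cases.

## REFERENCES

D. Aldous. The ζ(2) limit in the random assignment problem. *Random Structures & Algorithms*, 18, 2001.

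Anonymous. On the limitation and redundancy of Transformers: A rank perspective. Manuscript under double-blind review.

G. Ben Arous and A. Guionnet. The spectrum of heavy tailed random matrices. *Communications in Mathematical Physics*, 278, 2008.

S. Bhojanapalli, C. Yun, A. S. Rawat, S. Reddi, and S. Kumar. Low-rank bottleneck in multi-head attention models. *ICML*, 2020.

C. Bordenave, P. Caputo, and D. Chafaï. Spectrum of large random reversible Markov chains: Heavy-tailed weights on the complete graph. *Annals of Probability*, 39, 2011.

C. Bordenave, P. Caputo, D. Chafaï, and D. Piras. Spectrum of large random Markov chains: Heavy-tailed weights on the oriented complete graph. *Random Matrices: Theory and Applications*, 6, 2017.

B. De Schutter and B. De Moor. The QR decomposition and the singular value decomposition in the symmetrized max-plus algebra. *SIAM Journal on Matrix Analysis and Applications*, 19, 1998.

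B. Derrida. Random-energy model: An exactly solvable model of disordered systems. *Physical Review B*, 24, 1981.

Y. Dong, J.-B. Cordonnier, and A. Loukas. Attention is not all you need: Pure attention loses rank doubly exponentially with depth. *ICML*, 2021.

Z. Dong, J. Heiny, and J. Yao. Quadratic form of heavy-tailed self-normalized random vector with applications in α-heavy Marčenko–Pastur law. arXiv:2603.07132, 2026.

K. Dykema and U. Haagerup. DT-operators and decomposability of Voiculescu's circular operator. *American Journal of Mathematics*, 126, 2004.

A. Giorlandino and S. Goldt. Two failure modes of deep transformers and how to avoid them. arXiv:2505.24333, 2025.

T. Hayase, B. Collins, and R. Karakida. Gaussian equivalence for self-attention: Asymptotic spectral analysis of attention matrix. arXiv:2510.06685, 2025.

T. Hayase and R. Karakida. Gaussian equivalence for multi-head self-attention. arXiv:2610.10033, 2026.

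J. Heiny and M. Louvaris. Spectrum of non-Hermitian self-normalized random matrices with heavy tails. arXiv:2611.17064, 2026.

J. Heiny and J. Yao. Limiting distributions for eigenvalues of sample correlation matrices from heavy-tailed populations. *Annals of Statistics*, 50, 2022.

M. Li and J. Yao. Spectral degeneration of self-attention under isotropic score geometry. arXiv:2611.02778, 2026.

D. McFadden. Conditional logit analysis of qualitative choice behavior. In *Frontiers in Econometrics*, 1974.

T. Nait Saada, A. Naderi, and J. Tanner. Mind the gap: A spectral analysis of rank collapse and signal propagation in attention layers. arXiv:2410.07799, 2024.

M. Radovanović, A. Nanopoulos, and M. Ivanović. Hubs in space: Popular nearest neighbors in high-dimensional data. *Journal of Machine Learning Research*, 11, 2010.

J. Wästlund. Replica symmetry of the minimum matching. *Annals of Mathematics*, 175, 2012.

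## A RELATED WORK

Spectra of random attention matrices with logits of order one are studied by Nait Saada et al. (2024), Hayase et al. (2025), and Hayase & Karakida (2026). Li & Yao (2026) compare bidirectional and causal spectra in a diagonal score model. Giorlandino & Goldt (2025) connect attention at initialization with the random energy model. The weight $h$ is a form of hubness (Radovanović et al., 2010).

In random matrix theory, Bordenave et al. (2017) prove that row-normalized matrices with i.i.d. heavy-tailed entries have a limiting singular value law, with unbounded support and finite exponential moments. For $\sigma=0$ and no mask, the tree below is theirs. The new content of Theorem 2 is the behavior at zero, rather than the existence of a limit. Heiny & Yao (2022), Dong et al. (2026), and Heiny & Louvaris (2026) study related self-normalized matrices. Their Poisson law at tail index zero corresponds to hardmax, and Theorem 1 resolves the atom of that law on a logarithmic scale. A logarithmic accumulation of small singular values is also known for triangular Gaussian matrices (Dykema & Haagerup, 2004).

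Our proofs borrow several ideas:

- Poisson tree limits, from Aldous (2001).
- Comparison of extremal boundary conditions through a conservation law, from Wästlund (2012).
- The use of stable laws in resolvent recursions, from Ben Arous & Guionnet (2008) and Bordenave et al. (2011).
- The stability of Gumbel maxima, which underlies logit choice (McFadden, 1974).
- Max-plus limits of singular values, known for fixed matrix size (De Schutter & De Moor, 1998).

## B PROOFS

The argument has three parts.

1. We discard small scores and bound a smoothed rank deficiency by recursions on a random tree.
2. As $\alpha\to0$, the recursion becomes an auction, which we solve exactly.
3. At fixed $\alpha$, we analyze the recursion as the tolerance vanishes.

### B.1 Reduction to a Tree

The smoothed deficiency is
$$z_{\mathbf A}(\eta):=\frac1n\operatorname{tr}\big[\eta^2(\eta^2\mathbf I+\mathbf A^\top\mathbf A)^{-1}\big].$$
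It averages $\eta^2/(\eta^2+x^2)$ over the singular values $x$. Consequently, for any $\ell>0$,
$$z_{\mathbf A}(\epsilon/\ell)-\ell^{-2}\le1-\mathrm{rank}(\mathbf A,\epsilon)/n\le(1+\ell^{-2})\,z_{\mathbf A}(\epsilon\ell). \tag{6}$$

We handle two regimes together.

- **(C)** $\eta\to0$ and $\alpha\log(1/\eta)\to s$. In particular, $\alpha\to0$.
- **(F)** $\eta>0$ and $\alpha\in(0,1)$ are fixed.

Write $d=d_h$, and choose $b$ with $\mathbb P(Z>b)=1/n$. Then $b\sim\sqrt{2\log n}$ and $b^2/\sqrt{2d}\to\sigma$. Set
$$\hat{\mathbf q}_i=\mathbf q_i/\|\mathbf q_i\|,\qquad x_{ij}=b(\hat{\mathbf q}_i^\top\mathbf k_j-b),\qquad\alpha_i=Tb/\|\mathbf q_i\|.$$
The admissible entries of row $i$ are proportional to $w_{ij}:=e^{x_{ij}/\alpha_i}$. The $\alpha_i$ are independent of the $x_{ij}$, and $\alpha_i/\alpha\to1$ in probability.

For an integer $L$, let $G^L$ be the bipartite graph joining row $i$ to an admissible column $j$ when $x_{ij}>-L$. Let $\mathbf B$ be the softmax restricted to these edges, with isolated rows set to zero.

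**Lemma 1.** *In both regimes, $\lim_{L\to\infty}\limsup_n\mathbb E|z_{\mathbf A}(\eta)-z_{\mathbf B}(\eta)|=0$.*

*Proof.* Given $\mathbf q_i$, the $x_{ij}$ are i.i.d. For large $n$ their density is at most $2e^{-x}/n$, and $n\mathbb P(x_{ij}>y)\to e^{-y}$. The limiting expected fraction of rows with no admissible score above $-\sqrt L$ is therefore at most $\int_0^1\exp(-ue^{\sqrt L})\,du\le e^{-\sqrt L}$.

For every other row,
$$\|\mathbf A_i-\mathbf B_i\|_1\le2e^{\sqrt L/\alpha_i}\sum_je^{x_{ij}/\alpha_i}\mathbf 1\{x_{ij}\le-L\}.$$
With probability tending to one, $\alpha_i\le\min(2\alpha,\alpha_*)$ for a constant $\alpha_*<1$. On this event, the mean of the right side given $\mathbf q_i$ is at most
$$C\exp\big(-[(1-\alpha_*)L-\sqrt L]/\alpha_i\big).$$
Fix $K>0$. By Markov's inequality, the expected fraction of rows with error above $e^{-K/\alpha}$ vanishes as $n\to\infty$ and then $L\to\infty$.

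Changing $r$ rows changes $z_{\mathbf A}$ by at most $r/n$, by interlacing. The difference on the remaining rows has Frobenius norm at most $\sqrt n\,e^{-K/\alpha}$. The function $\eta^2/(\eta^2+x^2)$ is $1/\eta$-Lipschitz, so by the Hoffman–Wielandt inequality these rows contribute at most $e^{-K/\alpha}/\eta$. Take $K=s+1$ in (C), and let $K\to\infty$ in (F). □

We next define the limiting tree $\mathcal T$. Rows have positions $u\in(0,1)$, and columns have positions $v\in(0,1)$ and weights $h$. Put $M(u,v)=1$ in the bidirectional case and $M(u,v)=\mathbf 1\{v\le u\}$ in the causal case. Let $P$ be the law of $h$. Each edge carries a label $x\in\mathbb R$.

- The root is a column with uniform $v$ and independent $h\sim P$.
- The children of a column $(v,h)$ are rows. They form a Poisson process of intensity $h\,e^{-x}dx\,M(u,v)\,du$.
- The children of a row $u$ are columns. They form a Poisson process of intensity $e^{-x}dx\,M(u,v)\,dv\,hP(dh)$.

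Let $\mathcal T^L$ be the component of the root after deleting edges with $x\le-L$. It has finite degrees.

**Lemma 2.** *For fixed $L$ and $t$, the edge-labeled neighborhoods of radius $2t$ around two independent uniform columns of $G^L$ converge in law to those of two independent copies of $\mathcal T^L$.*

*Proof.* Assign to a key the values $\omega=(\|\mathbf k\|^2-d)/\sqrt{2d}$ and $h=e^{\sigma\omega-\sigma^2/2}$. For a root, $\omega$ is asymptotically standard normal.

*Neighbors of a row.* For a fresh key, $\hat{\mathbf q}^\top\mathbf k$ is standard normal and independent of the orthogonal component. Thus $n\mathbb P(x>y)\to e^{-y}$. Given bounded $x$, the parallel component adds $b^2+O(1)$ to $\|\mathbf k\|^2$, so $\omega$ converges in law to $\mathcal N(\sigma,1)$. Hence $h$ has limiting law $hP(dh)$.

*Neighbors of a column.* Put $r=\|\mathbf k\|$. For a fresh query, the density of $\hat{\mathbf q}^\top\mathbf k$ at $y$ is
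$$(1+o(1))\sqrt{d/(2\pi r^2)}\,(1-y^2/r^2)_+^{(d-3)/2}.$$
For $y=b+x/b$, with $x$ and $\omega$ bounded, the logarithm of the last factor is
$$-\frac{y^2}2+\frac{\omega b^2}{\sqrt{2d}}-\frac{b^4}{4d}+o(1).$$
So $n$ times the density of $x$ converges locally uniformly to $he^{-x}$. The density is log-concave, which upgrades this to convergence in $L^1([-L,\infty))$.

*Common neighbors.* Take two vertices on the same side whose vectors have cosine $o(1)$, with bounded $\omega$ if they are columns. A fresh vertex is adjacent to both with probability at most $n^{-2+o(1)}$. To see this, add the two scores and apply the Gaussian tail bound, or the bound $e^{-dy^2/2}$ for a spherical cap at height $y$.

*Exploration.* Explore breadth first, revealing each vertex's vector upon discovery. Given the history, undiscovered vertices are independent, each conditioned on being nonadjacent to the processed vertices. Each conditioning event has probability $1-O_{\mathbb P}(1/n)$. If the revealed vectors are nearly orthogonal, the common-neighbor bound shows that this conditioning changes the next offspring law by $o_{\mathbb P}(1)$ in total variation. Omitting the $O_{\mathbb P}(1)$ used indices has the same negligible effect. The Poisson limit for rare independent events then gives the stated offspring laws, with positions $i/n$ and $j/n$.

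It remains to check near-orthogonality. We claim that cosines are $O_{\mathbb P}(b/\sqrt d)$ between parent and child, and $O_{\mathbb P}(d^{-1/2})$ for all other revealed pairs. Up to the total variation error above, a new direction has component $O_{\mathbb P}(b/\sqrt d)$ along its parent, and its remaining component is uniformly oriented. By induction, its cosine with any other revealed vector is $O_{\mathbb P}(b^2/d+d^{-1/2})=O_{\mathbb P}(d^{-1/2})$. This proves the claim. It also gives $\hat{\mathbf q}^\top\mathbf k=O_{\mathbb P}(1)$ for non-tree pairs, so there are no extra edges with probability tending to one. □

On a tree, consider the recursion
$$\frac1{g_j}=1+\sum_i\psi_i,\qquad\psi_i=\frac{w_{ij}^2}{\eta^2(w_{ij}+D_i)^2+R_i},\qquad D_i=\sum_lw_{il},\quad R_i=\sum_lw_{il}^2g_l. \tag{7}$$
Here $i$ ranges over the children of $j$, and $l$ over the children of $i$. On $\mathcal T$ we take $w=e^{x/\alpha}$. Let $g_t^+$ and $g_t^-$ be the root values obtained from $g=1$ and $g=0$, respectively, in generation $2t$.

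**Lemma 3.** *If the neighborhood of radius $2t$ around column $j$ in $G^L$ is a tree, then*
$$g_t^-\le\eta^2\big[(\eta^2\mathbf I+\mathbf B^\top\mathbf B)^{-1}\big]_{jj}\le g_t^+.$$

*Proof.* The reciprocal of the middle term is
$$\min\{\|\mathbf y\|^2+\eta^{-2}\|\mathbf B\mathbf y\|^2:\ y_j=1\}.$$
Deleting the rows outside the neighborhood lowers this minimum. Forcing $y_l=0$ at distance at least $2t$ raises it.

Both modified problems can be solved from the leaves. If the subtree below column $l$ costs $y_l^2/g_l$, then minimizing over the children of row $i$ gives the cost
$$\frac{B_{ij}^2y_j^2}{\eta^2+\sum_lB_{il}^2g_l}.$$
Since row $i$ has normalizer $w_{ij}+D_i$, this equals $\psi_iy_j^2$. □

In regime (C), the counterpart of (7) is the auction
$$U_i=\max_l(x_{il}-\pi_l),\qquad\xi_j=\max_i(x_{ij}-U_i),\qquad\pi_j=\min\{s,\max(0,\xi_j)\}, \tag{8}$$
with $\max\emptyset=-\infty$. Here $\xi_j$ is the highest bid for column $j$, and $\pi_j$ is its price. Let $\xi_t^+$ and $\xi_t^-$ be the root bids obtained from $\pi=0$ and $\pi=s$, respectively, in generation $2t$.

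**Lemma 4.** *On $\mathcal T$, put $z_t^\pm=\mathbb Eg_t^\pm$ in regime (F), and $z_t^\pm=\mathbb P(\xi_t^\pm<0)$ in regime (C). For every $t\ge1$,*
$$z_t^--o_{\mathbb P}(1)\le z_{\mathbf A}(\eta)\le z_t^++o_{\mathbb P}(1).$$

*Proof.* First consider regime (C) on a finite tree with converging labels. We show by induction that $-\frac\alpha2\log g_j\to\pi_j$ above the boundary. If this holds for the children of $i$, then
$$\frac\alpha2\log\psi_i^{-1}\to\max\Big\{-s,\ \max_lx_{il}-s-x_{ij},\ U_i-x_{ij}\Big\}=\max\{-s,\ U_i-x_{ij}\},$$
because $\pi_l\le s$. The same limit holds for boundary values $g_l=0$, where the middle term supplies the value corresponding to $\pi_l=s$. Summing over $i$ completes the induction.

If the root bid is negative, all $\psi_i\to0$, so $g\to1$. If it is positive, some $i$ has $x_{ij}>U_i$, and then
$$\psi_i^{-1}\le2\eta^2+(2\eta^2D_i^2+R_i)/w_{ij}^2\to0,$$
so $g\to0$. On $\mathcal T^L$ and $\mathcal T$, the bid equals zero with probability zero.

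In regime (F), the recursion is continuous in the labels and the $\alpha_i$. In either regime, average Lemma 3 over $j$, using the bounds $0$ and $1$ when the neighborhood is not a tree. Lemma 2 gives the limiting means of these averages and shows that their variances vanish. This proves the claim with $\mathbf B$ and $\mathcal T^L$ in place of $\mathbf A$ and $\mathcal T$.

We now let $L\to\infty$. Fix a column $(v,h)$ of $\mathcal T$, and let $m_i$ be the largest label below its child $i$. The probability that some child has $x_{ij}>-L\ge m_i$ is at most $he^L\exp(-ve^L)$, which is summable in $L$. So almost surely, for all large $L$, every retained child retains its top edge. Then
$$\psi_i\le\eta^{-2}e^{2(x_{ij}-m_i)/\alpha},\qquad x_{ij}-U_i\le x_{ij}-m_i+s. \tag{9}$$
The points $x_{ij}-m_i$ form a Poisson process of intensity at most $(h/v)e^{-y}dy$. Thus the first bounds in (9) are summable, and only finitely many of the second exceed any given level.

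For a row, $D_i<\infty$ because $\alpha<1$, and only labels within $s$ of $m_i$ affect $U_i$. Induction on $t$ and dominated convergence now show that the root values on $\mathcal T^L$ converge almost surely to those on $\mathcal T$. Lemma 1 finishes the proof. □

### B.2 Solving the Auction

*Proof of Theorem 1.* Suppose the prices in one generation satisfy $\mathbb E[he^{-\pi}\mid v]=\mu(v)$, where $h\sim P$. Define
$$a(u)=\int_0^1M(u,v)\mu(v)\,dv,\qquad c(v)=\int_0^1\frac{M(u,v)}{a(u)}\,du. \tag{10}$$

Below a row at $u$, the points $x-\pi$ are Poisson with intensity $a(u)e^{-y}dy$. Hence $e^{-U}$ is exponential with mean $1/a(u)$. The bids for a column $(v,h)$ are therefore Poisson with intensity $hc(v)e^{-y}dy$, so $e^{-\xi}$ is exponential with rate $hc(v)$. It follows that $\mathbb P(\xi<0\mid v)=\Lambda(c(v))$.

Since $e^{-\pi}$ is $e^{-\xi}$ clipped to $[\theta,1]$, the next value of $\mu(v)$ is $m(c(v))$, where
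$$m(c)=\theta+\int_\theta^1\mathbb E[he^{-hcy}]\,dy=\frac{f_s(c)}c.$$

The function $m$ is nonincreasing with values in $[\theta,1]$, so the update of $\mu$ preserves order. The iterates from $\mu\equiv1$ decrease, and those from $\mu\equiv\theta$ increase. By dominated convergence, their limits are fixed points $\mu^+\ge\mu^-$, with $c^+\le c^-$.

Every fixed point satisfies the conservation law
$$\int_0^1f_s(c(v))\,dv=\iint\frac{M(u,v)\mu(v)}{a(u)}\,dv\,du=1. \tag{11}$$
As $f_s$ is strictly increasing, $c^+=c^-=:c$ almost everywhere. Lemma 4 now gives
$$z_{\mathbf A}(\eta)\to\int_0^1\Lambda(c(v))\,dv$$
in probability in regime (C). Apply (6) with $\ell=\log(1/\epsilon)$. Both $\eta=\epsilon\ell$ and $\eta=\epsilon/\ell$ belong to regime (C) with the same $s$, so the rank deficiency has this limit too.

In the bidirectional case, $c$ is constant, and (11) proves (i).

In the causal case, $\theta u\le a(u)\le u$, so $c$ is a decreasing bijection from $(0,1]$ onto $[0,\infty)$. By (10), $a'=m(c)$ and $c'=-1/a$. Thus $d\log a/dc=-m(c)$, which gives $a=a(1)p_s(c)$. Since $dv=-a\,dc$, the value of $c$ at a uniform position has density proportional to $p_s$. This proves (ii). □

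*Proof of Corollary 1.* In the bidirectional case with $\sigma=0$, put $y=\theta c$. The equation becomes
$$e^{-c}=y+e^{-y}-1.$$
Its right side increases in $y$, so $c=1$ for $s=0$ and $c>1$ for $s>0$. As $s\to\infty$, the equation forces $c\to\infty$ and $y\to0$. Hence $e^{-c}\sim\theta^2c^2/2$, which gives $c\sim2s$ and $z(s)\sim2s^2e^{-2s}$.

In the causal case, $p_0(c)=e^{-c}$, which gives $z(0)=1/2$ for $\sigma=0$. For general $s$ and $\sigma$, put $I(c)=\int_0^c(1-\Lambda(t))\,dt/t$. Then
$$p_s(c)=e^{-I(c)}r(\theta c),\qquad r(y)=e^{I(y)-y}.$$
We have $r\le1$, $r(0)=1$, and $r(y)\le C(1+y)e^{-y}$. Since $\Lambda(t)\le\mathbb E[h^{-1}]/t$, the function $ce^{-I(c)}$ has a limit $k_0\in(0,\infty)$. Its derivative is $\Lambda e^{-I}$. So the numerator in (3) tends to $k_0$, while the denominator is asymptotic to $k_0\log(1/\theta)=k_0s$. □

### B.3 Fixed Temperature

Put $\beta=\alpha/2$ and $\Gamma_\pm=\Gamma(1\pm\beta)$. The map $w=e^{x/\alpha}$ sends $e^{-x}dx$ to $\Pi(dw)=\alpha w^{-\alpha-1}dw$, and
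$$\int(1-e^{-tw^2})\,\Pi(dw)=\Gamma_-t^\beta.$$
Let $S$ denote a positive stable variable with $\mathbb Ee^{-tS}=e^{-t^\beta}$. It has finite moments of all real orders below $\beta$, and $\mathbb ES^{-\beta}=1/\Gamma_+$. Expectations involving $h$ are under $P$.

**Lemma 5.** *In regime (F), recursion (7) has a solution on $\mathcal T$ such that $z_{\mathbf A}(\eta)$ converges in probability to*
$$z_\eta:=\mathbb Eg=\int_0^1\mathbb E\Big[\frac{\eta^2D^2}{\eta^2D^2+R}\,\Big|\,u\Big]\,du. \tag{12}$$

*Proof.* The recursion is increasing in each $g_l$, so $g_t^+\downarrow g^+$ and $g_t^-\uparrow g^-\le g^+$. By (9), both limits are positive and solve (7).

For either solution, apply the Mecke formula for Poisson processes to the two identities
$$1-g=\sum_i\frac{\psi_i}{1+\sum_{i'}\psi_{i'}},\qquad\frac{R}{\eta^2D^2+R}=\sum_l\frac{w_l^2g_l}{\eta^2D^2+R}.$$
After averaging over positions, both expectations equal
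$$\iint M(u,v)\int\mathbb E\Big[\frac{h\,w^2g}{\eta^2(w+D)^2+R+w^2g}\Big]\,\Pi(dw)\,du\,dv,$$
where $(D,R)$ belongs to a row at $u$ and $(h,g)$ to an independent column at $v$.

So both solutions satisfy the identity in (12). Its left side increases with $g$ and its right side decreases. Therefore $\mathbb Eg^+=\mathbb Eg^-$, and Lemma 4 applies. □

The functions $\eta^2/(\eta^2+x^2)$ span a dense subspace of $C_0([0,\infty))$, and $\|\mathbf A\|_F^2\le n$ gives tightness. Hence the limit $\nu$ exists, and
$$z_\eta=\int\frac{\eta^2}{\eta^2+x^2}\,\nu(dx).$$

Now set $\mu(v)=\mathbb E[hg^\beta\mid v]$, and define $a$ and $c$ by (10). By Cauchy–Schwarz and $g\le g^\beta\le1$,
$$z_\eta^2\le a(1)\,\mathbb E[h^{-1}]. \tag{13}$$

For a row at $u$, the Poisson Laplace functional gives $R=(\Gamma_-a(u))^{1/\beta}S$. In (7), substitute
$$y=\eta w/\sqrt R,\qquad\delta=\eta D/\sqrt R.$$
A column $(v,h)$ then satisfies
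$$g=\frac{\eta^2}{\eta^2+V},\qquad V=\sum F(y,\delta),\qquad F(y,\delta)=\frac{y^2}{1+(y+\delta)^2}. \tag{14}$$
The sum runs over a Poisson process of intensity $h\lambda(v)\,\Pi(dy)\,\chi_v(d\delta)$, where
$$\lambda(v)=\frac{\eta^\alpha c(v)}{\Gamma_+\Gamma_-}.$$
The probability measure $\chi_v$ is a mixture, over admissible $u$, of the laws of $\delta$ reweighted by $\Gamma_+S^{-\beta}$.

The variable $D$ is $\alpha$-stable with bounded scale. So Hölder's inequality gives, for $0<r<\alpha$,
$$\int\delta^r\,d\chi_v\le C_r\big(\eta^\alpha/a(v)\big)^{r/\alpha}. \tag{15}$$
Finally, $\mathbb E[e^{-tV}\mid v,h]=e^{-h\lambda(v)\Psi_v(t)}$, where
$$\Psi_v(t)=\iint(1-e^{-tF})\,d\Pi\,d\chi_v\le\Gamma_-t^\beta. \tag{16}$$

*Proof of Theorem 2(i).* Positions play no role here, and $c=1/a$. We let $\eta\to0$ and evaluate both sides of (12).

**Step 1: $\lambda\to0$ and $\eta^\alpha=o(\lambda)$.** We have
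$$z_\eta=\mathbb E\frac{\delta^2}{1+\delta^2},\qquad\delta=(\Gamma_+\lambda)^{1/\alpha}D/\sqrt S,$$
and the marginal laws of $D$ and $S$ do not depend on $\eta$. If $\lambda$ stayed bounded below along a sequence, so would $z_\eta$. But then $a=\eta^\alpha/(\Gamma_+\Gamma_-\lambda)\to0$, contradicting (13). So $\lambda\to0$, and hence $z_\eta\to0$.

It follows that $g\to0$ in probability, so $a\to0$. This says $\eta^\alpha=o(\lambda)$. By (15), $\chi$ also converges to the point mass at $0$.

**Step 2: the column side.** By (14), and the substitution $t=\tau\lambda^{-1/\beta}$,
$$z_\eta=\eta^2\lambda^{-1/\beta}\int_0^\infty e^{-\tau\eta^2\lambda^{-1/\beta}}\,\Lambda\big(\lambda\Psi(\tau\lambda^{-1/\beta})\big)\,d\tau.$$
The exponential factor tends to $1$ by Step 1. Rescaling $y$ gives
$$\lambda\Psi(\tau\lambda^{-1/\beta})=\iint\Big(1-\exp\frac{-\tau y^2}{1+(\lambda^{1/\alpha}y+\delta)^2}\Big)\,d\Pi\,d\chi\to\Gamma_-\tau^\beta.$$
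Restricting this integral to $y,\delta\le1$ bounds it below by $\tau^\beta/C$ for $\tau\ge1$ and small $\eta$. Since $\mathbb E[h^{-1/\beta}]<\infty$, dominated convergence yields
$$z_\eta\sim\eta^2(\Gamma_-\lambda)^{-2/\alpha}\,\Gamma(1+2/\alpha)\,\mathbb E[h^{-2/\alpha}]. \tag{17}$$

**Step 3: the row side.** In the numerator of (12), write $D^2=\sum_lw_lD$. The Mecke formula and the substitution preceding (14) give
$$z_\eta=\lambda\iint\mathbb E\Big[h\,\frac{y^2+y\delta}{1+(y+\delta)^2+y^2/Y}\Big]\,d\Pi\,d\chi,\qquad Y=\eta^2+V. \tag{18}$$

The term $y^2$ contributes $\lambda\,\mathbb E[hH(Y)]$, where
$$H(x)=\iint\frac{Fx}{F+x}\,d\Pi\,d\chi.$$
This function is increasing and subadditive, and $H(x)\le Cx^{1-\beta}$. Since $F(y,\delta)\le F(y,0)$, dominated convergence gives
$$\iint H(F)\,d\Pi\,d\chi\to J:=\iint\frac{\Pi(dy)\,\Pi(dy')}{2+y^{-2}+y'^{-2}}.$$
Using $\int e^{-t/y^2}\Pi(dy)=\Gamma_+t^{-\beta}$, we find
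$$J=\Gamma_+^2\int_0^\infty e^{-2t}t^{-\alpha}\,dt=2^{\alpha-1}\Gamma_+^2\,\Gamma(1-\alpha)<\infty.$$

Subadditivity gives the upper bound
$$\mathbb E[H(Y)\mid h]\le C\eta^{2-\alpha}+h\lambda J,$$
and $\eta^{2-\alpha}=o(\lambda)$ by Step 1. For a lower bound, keep the event that exactly one Poisson point has $y>y_0$:
$$\mathbb E[H(Y)\mid h]\ge h\lambda\,e^{-h\lambda y_0^{-\alpha}}\iint_{y>y_0}H(F)\,d\Pi\,d\chi.$$
Let $\eta\to0$ and then $y_0\to0$. The term $y^2$ in (18) thus contributes $(1+o(1))\lambda^2J\,\mathbb E[h^2]$.

For the term $y\delta$, the denominator in (18) is at least $1+\delta^2+y^2/\min(1,Y)$. The integral over $y$ is therefore at most
$$C\delta(1+\delta^2)^{-(1+\alpha)/2}\min(1,Y)^{(1-\alpha)/2}\le C\delta^rY^p$$
for $0<r<\alpha$ and $0<p<\min\{\beta,(1-\alpha)/2\}$.

Given $h$, we have $V\le\sum y^2$, and this sum has the law of $(\Gamma_-h\lambda)^{1/\beta}S$. With Step 1, this gives $\mathbb E[hY^p]=O(\lambda^{p/\beta})$. By (15), the term $y\delta$ contributes $O(\lambda^{1+r/\alpha+p/\beta})$, which is $o(\lambda^2)$ for $r$ close to $\alpha$. Hence
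$$z_\eta\sim\lambda^2J\,\mathbb E[h^2]. \tag{19}$$

**Step 4: eliminating $\lambda$.** Multiply (19) by the $\alpha$-th power of (17), and use $\mathbb E[h^p]=e^{p(p-1)\sigma^2/2}$. This gives
$$z_\eta\sim C'\eta^{2\rho},\qquad C'=C_\alpha e^{2\sigma^2/\alpha}.$$

Let $\nu_\epsilon$ be $\epsilon^{-2\rho}$ times the image of $\nu$ under $x\mapsto x^2/\epsilon^2$. For every $t>0$,
$$\int\frac{\nu_\epsilon(dy)}{t+y}\to C't^{\rho-1}=C'\,\frac{\sin\pi\rho}\pi\int_0^\infty\frac{y^{\rho-1}}{t+y}\,dy.$$
By the continuity theorem for Stieltjes transforms, $\nu_\epsilon([0,1])\to C'\sin(\pi\rho)/(\pi\rho)$. This is (4). □

*Proof of Theorem 2(ii).* Put $\ell=\log(1/\eta)$, $\bar g(v)=\mathbb E[g\mid v]$, and $\phi_v(t)=\lambda(v)\Psi_v(t/\eta^2)$. The function $\bar g$ is nondecreasing, since an earlier column has a larger intensity of children. By (14),
$$\bar g(v)=\int_0^\infty e^{-t}\Lambda(\phi_v(t))\,dt,\qquad\mu(v)=\frac1{\Gamma(\beta)}\int_0^\infty t^{\beta-1}e^{-t}\,|\Lambda'(\phi_v(t))|\,dt. \tag{20}$$

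By (16), $\phi_v(t)\le c(v)t^\beta/\Gamma_+$. Define
$$\zeta(c)=\int_0^\infty e^{-t}\Lambda(ct^\beta/\Gamma_+)\,dt\le Cc^{-1/\beta}.$$
Both $\Lambda$ and $|\Lambda'|$ are decreasing. Substituting the bound on $\phi_v$ into (20), and integrating the second formula by parts, gives
$$1-c(v)\mu(v)\le\zeta(c(v))\le\bar g(v). \tag{21}$$

Let $k=ac$. From $a'=\mu$, $c'=-1/a$ and $c(1)=0$, we obtain
$$k(v)=\int_v^1(1-c\mu),\qquad-(\log c)'=1/k. \tag{22}$$

**Lower bound.** By (21) and (22), $k\le z_\eta$. Moreover, $V\le\sum_iw_{ij}^2/(w_{ij}+D_i)^2$, a finite variable whose law does not depend on $\eta$. So for fixed $v_0\in(0,1/2)$, we have $a(v_0)\ge\eta^\alpha/C$, and hence $c(v_0)\le C\eta^{-\alpha}$. Also $c(1-v_0)\ge v_0$, because $a\le1$. Integrating the second identity in (22) gives
$$(1-2v_0)/z_\eta\le\alpha\ell+O(1).$$
As $v_0$ is arbitrary, $z_\eta\ge(1-o(1))/(\alpha\ell)$.

**Upper bound.** Fix $\kappa\in(0,1/2)$. The lower bound and (13) give $a(1)\ge\ell^{-2}/C$. So for small $\eta$ there is a point $v_*$ with $a(v_*)=\eta^{\alpha(1-2\kappa)}$. Since $a'\le1$, it satisfies $1-v_*\ge\ell^{-2}/C$.

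We claim that on $[v_*,1]$ both inequalities in (21) are equalities up to $O(\eta^{\kappa'})$, for some $\kappa'>0$. On this interval, $c\le\eta^{-\alpha(1-2\kappa)}$, and (15) with $r=\beta$ gives $\chi_v(\delta>\eta^\kappa)=O(\eta^{\kappa\beta})$. Restrict (16) to $\delta\le\eta^\kappa$ and $y\le\eta^{\kappa/2}$, where $F\ge y^2/(1+4\eta^\kappa)$. The excluded values of $y$ have $\Pi$-mass $\eta^{-\kappa\beta}$. Therefore
$$\phi_v(t)\ge\big(1-O(\eta^{\kappa\beta})\big)\,c(v)t^\beta/\Gamma_+\qquad\text{for }t\ge t_0:=\eta^{2-2\kappa}.$$
In (20), the range $t<t_0$ contributes at most $t_0$ to $\bar g$, and $O(ct_0^\beta)=O(\eta^{\alpha\kappa})$ to $c\mu$. Since $c|\zeta'(c)|\le1$, the claim follows.

By (22), we now have
$$k(v)=\int_v^1\bar g+O(\eta^{\kappa'})\qquad\text{for }v\ge v_*. \tag{23}$$
As $\bar g$ is nondecreasing, $k(v_*)\ge(1-v_*)z_\eta-O(\eta^{\kappa'})\ge\ell^{-3}/C$. Hence
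$$\log c(v_*)\ge(\alpha(1-2\kappa)-o(1))\,\ell.$$

Choose $v_1>v_*$ with $c(v_1)=\ell$. For $v\le v_1$, we have $\bar g(v)\le\zeta(\ell)+O(\eta^{\kappa'})=O(\ell^{-2})$. So (23) gives $k\ge(1-o(1))z_\eta$ on $[v_*,v_1]$. Integrating $1/k=-(\log c)'$ over this interval gives
$$1\ge v_1-v_*\ge(1-o(1))\,z_\eta\,\alpha(1-2\kappa)\,\ell.$$

Letting $\kappa\to0$ proves $z_\eta\sim1/(\alpha\log(1/\eta))$. Finally, the pointwise bounds behind (6) also hold when integrated against $\nu$. Applying them with $\ell=\log(1/\epsilon)$ gives (5). □
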